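# Subpolynomial Sampling for Weisfeiler-Lehman Kernels

Claude

*Autonomous unpublished manuscript*

*Abstract*—On bounded-degree graphs, the feature vector of the local $k$-dimensional Weisfeiler-Lehman kernel can be approximated in constant time. However, the constant grows with the number $\Gamma$ of labels that are possible after $h$ iterations. For $\ell_1$-error $\varepsilon$, the original analysis asks for $\mathcal O(\varepsilon^{-2}\Gamma^2\log\Gamma)$ samples, and optimal distribution learning lowers this to $\mathcal O(\varepsilon^{-2}\Gamma)$. We show that far fewer suffice. For fixed $k$ and $\varepsilon$, the sample size and the running time can be reduced to $\Gamma^{\mathcal O(\log h/h)}$ on every bounded-degree graph. For every $\varepsilon$, it is enough to explore the surroundings of $\mathcal O(k^2\varepsilon^{-2})\,\Gamma^{\mathcal O(1/k)}$ nodes. Lower bounds for arbitrary algorithms show that the first exponent is optimal up to a factor of $\log h$ and the second up to a constant. They also give a sharp threshold: for fixed $k$, $\varepsilon^{-2}\Gamma^{o(1)}$ queries suffice if and only if $\varepsilon\log\Gamma\to\infty$.

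## I. INTRODUCTION

Molecules and networks are often compared by *graph kernels*, many of which summarize a graph by a histogram of labels. The Weisfeiler-Lehman subtree kernel [2] obtains these labels by repeatedly refining a coloring of the nodes. Morris, Kersting, and Mutzel [1] refine a coloring of the $k$-element node sets instead, and call this the *local $k$-dimensional Weisfeiler-Lehman algorithm* ($k$-LWL).

A large graph has too many $k$-sets to label them all, so they estimate the histogram by *sampling*. Let $\Gamma$ be the number of labels that can occur after $h$ iterations on graphs of maximum degree $d$. Their main result [1, Theorem 1] is that
$$\left\lceil \frac{\Gamma^2\log(2\Gamma/\delta)}{2\varepsilon^2}\right\rceil$$
random $k$-sets give the normalized histogram up to $\ell_1$-error $\varepsilon$ with probability $1-\delta$. Standard results improve this to $\mathcal O((\Gamma+\log(1/\delta))/\varepsilon^2)$, which is optimal for an *arbitrary* distribution on $\Gamma$ points [3], [4].

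Label distributions of graphs are far from arbitrary. Roughly speaking, the huge number of labels is due to neighborhoods that look like a $d$-regular tree up to almost depth $h$ and then become irregular. We prove that no graph looks like this from more than a small fraction of its nodes.

### A. Contributions

We fix $d\ge3$ and, as in the presentation of [1], consider graphs without initial labels. Below, $C$ depends only on $d$.

*a) A Subpolynomial Sample Size:* The guarantee of [1, Theorem 1] holds, for the same estimator, with
$$\mathcal O\big(\varepsilon^{-2}(\Gamma^{\min\{1,C\theta\}}+\log(1/\delta))\big)$$
samples (Theorem 1). Here $\theta\le1$ is an explicit function of the parameters. It is in $\mathcal O(\log h/h)$ for fixed $k$ and $\varepsilon$, and it tends to zero whenever $\varepsilon(d-1)^h/k\to\infty$.

*b) An Algorithm that Samples Nodes:* A second algorithm has the same guarantee and explores the surroundings of only
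$$\mathcal O\big(k^2\varepsilon^{-2}(\Gamma^{C\theta/k}+\log(1/\delta))\big)$$
nodes (Theorem 2).

*c) Lower Bounds and a Threshold:* We prove lower bounds for all adaptive randomized algorithms (Theorem 3). For fixed $k$ and small fixed $\varepsilon$, they need $\Gamma^{\Omega(1/h)}$ queries. For $\varepsilon\le(d-1)^{-h}$ and $k\le2^h$, the query complexity is $\varepsilon^{-2}\Gamma^{\Theta(1/k)}$. For fixed $k$, the dependence on $\Gamma$ is subpolynomial exactly when $\varepsilon\log\Gamma\to\infty$ (Corollary 1).

These results are asymptotic, and we have not optimized the constants.

### B. Related Work

Sampling with an $\ell_1$-guarantee was used for the graphlet kernel by Shervashidze et al. [5], based on the deviation inequality of [3]. After [1], higher-order kernels were made more scalable by restricting the neighborhoods or the tuples that are refined [6], [7]. Sato, Yamada, and Kashima [8] approximate graph neural networks in constant time under continuity assumptions, which exact labels do not satisfy.

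If only inner products of feature vectors are needed, concentration in Hilbert space gives sample sizes independent of $\Gamma$, e.g., see [9]. We study the stronger $\ell_1$-guarantee of [1, Theorem 1], which controls the average of every bounded function of the labels at once.

In the bounded-degree model of property testing [10], neighborhood frequencies are commonly estimated by sampling, also for neighborhoods with several centers [11]. That distant nodes can be treated separately is a classical locality principle in this area, and Theorem 2 uses it. We know of no earlier bound for the $k$-LWL that is sublinear in $\Gamma$.

Our proofs borrow port numberings from distributed computing [12], and our signatures resemble the self-avoiding walk tree of Weitz [13]. Lemma 5 is a quantitative statement in the spirit of the zero-two law of Ornstein and Sucheston [14]. The stationarity argument in Proposition 1 goes back to Kac [15].

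### C. Outline

Section II collects definitions and tools. Section III compares the number of typical labels with the number of all labels. Section IV derives the approximation guarantees, and Section V proves the lower bounds.

## II. PRELIMINARIES

All graphs are finite and simple, with maximum degree at most $d$. We set $b=d-1\ge2$ and $n=|V(G)|$, and assume $k\ge2$, $h\ge1$, $\varepsilon\in(0,1]$, and $\delta\in(0,1)$. Unless stated otherwise, logarithms are natural and *hidden constants depend only on $d$*.

### A. The Local $k$-dimensional Weisfeiler-Lehman Algorithm

The *local neighbors* $N^L(X)$ of a $k$-set $X$ are the sets $(X\setminus\{x\})\cup\{r\}$, where $x\in X$ and $r\notin X$ is adjacent to some node of $X$. The label $l^0(X)$ is the isomorphism type of $G[X]$, and
$$l^{i}(X)=\big(l^{i-1}(X),\{\!\{l^{i-1}(Y)\mid Y\in N^L(X)\}\!\}\big).\tag{1}$$
The *normalized feature vector* $\widehat\phi(G)$ is the distribution of $l^h(X)$ for a uniformly random $k$-set $X$. A single label can be computed in time $(kd)^{\mathcal O(h)}$ by unfolding (1), since bounded-degree graphs have polynomial-time canonical forms [16].

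Let $\Gamma$ be the number of values of $l^h$ over all graphs. They all occur in one disjoint union, so $\Gamma$ is the smallest valid choice of the parameter $\Gamma(d,h)$ in [1] that depends only on $d$, $k$, and $h$.

An algorithm is given $n$ and may *query* the $i$-th neighbor of any node. Let $Q$ be the least number of queries with which a randomized algorithm can, on every graph, output a vector within $\ell_1$-distance $\varepsilon$ of $\widehat\phi(G)$ with probability at least $3/4$.

A $k$-set is *scattered* if its nodes have pairwise distance at least $h+2$. A ball of radius $h+1$ has at most $d^{h+2}$ nodes. Hence, if
$$n\ge n_0:=16k^2d^{h+2}/\varepsilon,\tag{2}$$
then $k$ independent uniform nodes form a scattered $k$-set with probability at least $1-\varepsilon/32$. We couple them with a uniform $k$-set so that the two agree whenever the nodes are distinct.

### B. Learning Discrete Distributions

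We need two standard facts.

**Lemma 1.** *Let a distribution $p$ have all but at most $\xi$ of its mass on at most $N$ points. The empirical distribution of $m\ge(N+2\log(1/\delta))/\xi^2$ independent samples is within $\ell_1$-distance $4\xi$ of $p$ with probability at least $1-\delta$.*

*Proof.* By the Cauchy-Schwarz inequality, the expected distance is at most $\sqrt{N/m}+2\xi\le3\xi$. One sample changes the distance by at most $2/m$. By McDiarmid's inequality, the distance exceeds its mean by $\xi$ with probability at most $\exp(-m\xi^2/2)$. $\square$

**Lemma 2** (e.g., see [4]). *There is an absolute constant $c_0>0$ such that, for $N\ge2$ and $\xi\le c_0$, learning an arbitrary distribution on $N$ points up to $\ell_1$-error $\xi$ with probability $2/3$ requires $c_0N/\xi^2$ samples.*

### C. Non-backtracking Walks

Give each node the *ports* $1,\dots,d$ and assign its edges to distinct ports. A *dart* $e$ consists of a node, its *tail*, and one of its ports. The *reverse* $\bar e$ is the dart at the other end of the edge. If the port is unused, we set $\bar e=e$. The *head* of $e$ is the tail of $\bar e$.

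Write $f\prec e$ if the head of $f$ is the tail of $e$ and $e\ne\bar f$. Each of the $dn$ darts has $b$ predecessors and $b$ successors. Since $d\ge3$, any two darts with the same head have a common successor.

A *walk* is a sequence $e_1\prec\dots\prec e_j$. Its nodes are the tail $x_0$ of $e_1$ and the heads $x_i$ of the $e_i$. It is a *path* if these nodes are distinct. A single node is a *trivial* path.

The *port word* of a walk lists the departure and arrival port of every step. It determines the port words of all subwalks and their reversals. The *address* of a walk lists the first departure port and, for each later step, the rank of the departure port among the $b$ allowed ones. The port word determines the address, and from a given node there is exactly one walk with each address.

## III. TYPICAL LABELS OF THE LOCAL $k$-DIMENSIONAL WEISFEILER-LEHMAN ALGORITHM

We first describe labels by the places where walks run into themselves. Then we show that this description is short for most nodes. Finally, we estimate $\Gamma$.

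### A. Signatures

**Definition 1.** *A* lasso *is a walk of length $j\le h+1$ such that $x_0,\dots,x_{j-1}$ are distinct and $x_j=x_{j-L}$ for some $L\ge1$, its* loop length. *The* signature *of a node is the set of pairs (port word, loop length) of the lassos starting there. The signature of a tuple $(v_1,\dots,v_k)$ of distinct nodes consists of the signatures of the $v_i$ and, for each $i\ne j$, the port words of the paths of length at most $h+1$ from $v_i$ to $v_j$. These paths are called* links.

Unused ports appear as lassos of loop length one. A scattered set has no links.

**Lemma 3.** *The signature of $(v_1,\dots,v_k)$ determines $l^h(\{v_1,\dots,v_k\})$.*

*Proof.* Let $(v_1,\dots,v_k)$ in $G$ and $(v_1',\dots,v_k')$ in $G'$ have the same signature. A walk of length at most $h$ is a path exactly if none of its prefixes is a lasso. So the paths of length at most $h$ from $v_i$ and from $v_i'$ have the same addresses. Write $P\mapsto P'$ for this correspondence.

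A *forest* is a prefix-closed set $U$ of such paths that contains the $k$ trivial paths and at most $h$ others. It is *proper* if its paths end in distinct nodes. We claim that $U$ is proper if and only if $U'$ is, and that in this case $P\mapsto P'$ preserves adjacency and non-adjacency of the ends. By symmetry, it suffices to transfer coincidences and edges from $G$ to $G'$.

If $U$ is not proper, choose $P\ne R$ in $U$ with the same end and minimum total length. Follow $P$, and then follow $R$ backwards to the end of their longest common prefix, or to the start of $R$ if they start at different nodes. By minimality, this walk is a lasso or a link.

Now let $U$ be proper and let the ends of $P,R\in U$ be adjacent. If one path extends the other by a single step, the same holds in $G'$. Otherwise, the above construction with the connecting edge inserted gives a lasso or a link, because its length is at most $h+1$.

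In both cases, $G'$ has a lasso or link with the same data. Cutting it at the same places gives walks with the port words of $P$ and $R$. These walks are $P'$ and $R'$, so their ends coincide or are adjacent, respectively. This proves the claim.

We show the following by induction on $i\le h$. If $U$ is proper with at most $h-i$ non-trivial paths, and $P_1,\dots,P_k\in U$ are distinct, then the sets $X$ and $X'$ of ends of the $P_j$ and $P_j'$ satisfy $l^i(X)=l^i(X')$. For $i=0$, this follows from the claim.

Let $i>0$. Represent each node $r\notin X$ adjacent to $X$ by a path $R$, as follows. If a path of $U$ ends in $r$, take that path. Otherwise, append $r$ to the first $P_j$ whose end is adjacent to $r$. Then $U\cup\{R\}$ is proper and has at most $h-i+1$ non-trivial paths. By the claim, $R'$ represents a node $r'\notin X'$ in the same way, and by symmetry $r\mapsto r'$ is a bijection. The induction hypothesis gives $l^{i-1}(X)=l^{i-1}(X')$. Applied to $U\cup\{R\}$, it gives the same equality after the $j$-th node is replaced by $r$ and $r'$, respectively. Hence $l^i(X)=l^i(X')$. The case $i=h$ is the lemma. $\square$

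Signatures are redundant, because a long loop can be recovered from its two halves. Only short loops have to be listed.

**Definition 2.** *Let $s\ge1$ be an integer. A walk* stumbles *at time $i$ if $x_i=x_{i-L}$ for some $1\le L\le\min\{2s,i\}$. A walk of length at most $h+1$ is* critical *if it stumbles at its last step and not earlier. Let $K_s(v)$ be the number of critical walks from $v$.*

**Lemma 4.** *Let $\eta\in(0,1]$. Over all graphs, the nodes $v$ with $K_s(v)\le K$ have at most*
$$\exp\Big(\mathcal O\big(s^2b^{h-s}+\eta b^h+K(s+\log(1/\eta))\big)\Big)$$
*different signatures. In particular, there are at most $\exp(\mathcal O(b^h))$ node signatures in total.*

*Proof.* For each $L$, greedily choose a coloring $\gamma_L$ with at most $d^{L+1}$ colors in which distinct nodes at distance at most $L$ differ. We record the following about the walks from $v$.

1. For every walk of length $j\le h+1-s$, in order of addresses: its last arrival port and the colors $\gamma_L(x_j)$ for all $L\le2(h+1-j)+1$.
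2. The set of addresses of the critical walks and, for each of them, its last $s$ arrival ports (or all, if it is shorter) and a value $L$ witnessing the stumble.

The first part takes $\sum_{j\le h+1-s}\mathcal O(b^j(h+1-j)^2)=\mathcal O(s^2b^{h-s})$ bits. There are $N=\mathcal O(b^h)$ addresses, and at most $\eta^{-K}(1+\eta)^N$ sets of at most $K$ of them. The rest of the second part takes $\mathcal O(Ks)$ bits. So it remains to recover the signature from the record.

An address and the arrival ports determine the port word. We therefore know the port words of all walks of length at most $h+1-s$ and of all critical walks. Every lasso with $L\le2s$ is critical.

For $L>2s$, consider all pairs of walks $SP$ and $SR$ from $v$ with
$$|P|=\lceil L/2\rceil,\qquad|R|=\lfloor L/2\rfloor,\qquad|S|+L\le h+1.$$
Both have length at most $h+1-\lfloor L/2\rfloor\le h+1-s$, so the record contains the $\gamma_L$-colors of their ends. The ends are at distance at most $L$, so we can tell whether they coincide. If they do and the last arrival ports differ, then $SP$ followed by the reversal of $R$ is a walk whose last $L$ steps form a closed walk. We know its port word, and every lasso with $L>2s$ arises in this way.

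We now have a list of walks that repeat a node, and it includes all lassos. Each listed walk has a lasso as a prefix, and no proper prefix of a lasso repeats a node. Thus the lassos are exactly the prefix-minimal walks of the list, and their loop lengths are known. For the last statement, take $s=\eta=1$ and $K=\mathcal O(b^h)$. $\square$

### B. Most Nodes Have Few Critical Walks

Let $\alpha\in(0,1]$ and let $A$ be a set of at least $\alpha n$ nodes. The *random walk from $A$* starts with a uniform dart $e_1$ whose tail is in $A$ and always moves to a uniform successor. Let $\mu_j$ be the distribution of $e_j$. Then $\mu_{j+1}(e)$ is the average of $\mu_j$ over the predecessors of $e$. In particular, $\mu_j(e)\le1/(\alpha dn)$.

Once the walks from $A$ greatly outnumber the darts, they must merge. The next lemma shows that the current dart then says little about the exact time.

**Lemma 5.** *If $\Lambda=\log(\alpha b^t)\ge1$, then $\|\mu_t-\mu_{t+2}\|_1=\mathcal O(\Lambda^{-1/4})$.*

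*Proof.* We may assume that $J=\lfloor\sqrt{\Lambda/(32\log b)}\rfloor\ge1$. Note that $t\ge32J^2$. For $2\le j\le t$, call $(j,e)$ *two-way* if
$$\mu_{j+2i+1}(\bar e)\ge b^{i-1}\mu_j(e)\quad\text{for some }i\ge0.\tag{3}$$
Call the time $j$ two-way if $(j,e_j)$ is. Let $\mathcal E$ be the event that there are fewer than $J$ two-way times.

*Step 1: $\mathbb P(\mathcal E)\le2\exp(-\Lambda/8)$.* For $J<j<t$, let
$$q_j=\frac{\mu_j(e_j)}{b\,\mu_{j+1}(e_{j+1})},$$
which is the conditional probability of $e_j$ given $e_{j+1},\dots,e_t$. Let $f$ be the predecessor of $e_{j+1}$ that maximizes $\mu_j$, with ties broken by a fixed rule. Call $j$ *minor* if $e_j\ne f$. In that case $f\prec\bar e_j\prec\bar e_{j-1}\prec\cdots$, so for $0\le i<J$,
$$\mu_{j+i+1}(\bar e_{j-i})\ge b^{-i-1}\mu_j(f)\ge b^{-2i-2}q_j^{-1}\mu_{j-i}(e_{j-i}).$$
The second inequality uses $\mu_j(f)\ge\mu_{j+1}(e_{j+1})$ and $\mu_j(e_j)\ge b^{-i}\mu_{j-i}(e_{j-i})$.

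The first inequality with $i=0$ shows that every minor time is two-way. If a minor time has $q_j\le b^{-3J}$, then all $J$ times $j-J+1,\dots,j$ are two-way. Hence, on $\mathcal E$, fewer than $J$ times are minor, and each of them has $q_j>b^{-3J}$.

Let $Y_j=1/2$ if $j$ is minor and $Y_j=q_j^{-1/2}$ otherwise. Given $e_{j+1},\dots,e_t$, its mean is $\sqrt p+(1-p)/2\le1$, where $p$ is the conditional probability of $f$. Thus $\mathbb E\prod_jY_j\le1$. On $\mathcal E$, we have $\prod_jY_j\ge b^{-3J^2}\prod_jq_j^{-1/2}$.

Except with probability at most $\exp(-\Lambda/2)$, we have $\mu_t(e_t)\ge\exp(-\Lambda/2)/(dn)$, and then
$$\prod_{J<j<t}q_j=\frac{\mu_{J+1}(e_{J+1})}{b^{t-J-1}\mu_t(e_t)}\le b^{J+1}\exp(-\Lambda/2).$$
If $\mathcal E$ also occurs, then $\prod_jY_j\ge b^{-4J^2}\exp(\Lambda/4)\ge\exp(\Lambda/8)$. Markov's inequality completes Step 1.

*Step 2: Comparing times $t$ and $t+2$.* Let $u_0$ be any function from darts to $[0,1]$, and let $u_{m+1}(e)$ be the average of $u_m$ over the successors of $e$. For $m\ge1$, set
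$$w_m(e)=\max_{e'\succ e}\big(u_m(e)-u_{m-1}(e')\big)^2.$$
For each $r$, the sequence $u_{r-j}(e_j)$, $1\le j\le r$, is a martingale in $[0,1]$. Its expected squared increments sum to at most one, so
$$\sum_{j=1}^{r-1}\sum_e\mu_j(e)\,w_{r-j}(e)\le b.\tag{4}$$

Let $(j,e)$ be two-way, fix $i$ as in (3), and put $m=t-j$. Choose $f\prec e$ and $g\prec\bar e$ with $\mu_{j-1}(f)\ge\mu_j(e)$ and $\mu_{j+2i}(g)\ge\mu_{j+2i+1}(\bar e)$. The darts $f$ and $\bar e$ have a common successor, and so do $g$ and $e$. Comparing consecutive terms of
$$u_m(e),\quad u_{m+1}(f),\quad u_{m+1}(\bar e),\quad u_{m+2}(g),\quad u_{m+2}(e)$$
and applying the Cauchy-Schwarz inequality gives
$$\big(u_m(e)-u_{m+2}(e)\big)^2\le10\big(w_{m+1}(f)+w_{m+2}(e)+w_{m+1}(\bar e)+w_{m+2}(g)\big).$$

Multiply by $\mu_j(e)$ and sum over all two-way pairs. The first two terms are bounded by summands of (4) with $r=t$ and $r=t+2$. By (3), the last two are bounded by $b^{1-i}$ times summands of (4) with $r=t+2i+2$. Each summand is used $\mathcal O(1)$ times, and $\sum_ib^{1-i}=\mathcal O(1)$. Therefore $D_j=u_{t-j}(e_j)-u_{t+2-j}(e_j)$ satisfies
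$$\mathbb E\sum_{j\text{ two-way}}D_j^2=\mathcal O(1).$$

The sequence $D_1,\dots,D_t$ is a martingale in $[-1,1]$ with mean $\Delta=\langle\mu_t-\mu_{t+2},u_0\rangle$. Let $\rho_i$ be the $i$-th two-way time, or $t$ if there is none. Optional stopping gives $\Delta^2\le\mathbb ED_{\rho_i}^2$. Averaging over $i=1,\dots,J$ yields
$$\Delta^2\le\mathcal O(1/J)+\mathbb P(\mathcal E)=\mathcal O(\Lambda^{-1/2}).$$
Since $u_0$ was arbitrary, the lemma follows. $\square$

We now define
$$\eta(\alpha)=\min\left\{\frac1{\alpha h},\ \big(\log(3+\alpha b^h)\big)^{-1/8}\right\},\qquad\theta(\alpha)=\eta(\alpha)\left(1+\log\frac1{\eta(\alpha)}\right).\tag{5}$$
Both values are at most one and in $\Omega(1/h)$.

**Proposition 1.** *For every graph and every $\alpha\in(0,1]$, there is a set of at most $\exp(\mathcal O(\theta(\alpha)b^h))$ signatures that contains the signatures of all but at most $\alpha n$ nodes.*

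*Proof.* Let $\eta=\eta(\alpha)$ and $s=\lceil2\log_2(2/\eta)\rceil$, so that $s^2b^{-s}=\mathcal O(\eta)$. We show that the average of $K_s$ over any set $A$ of at least $\alpha n$ nodes is at most $C_0\eta b^h$, for a constant $C_0$. Then fewer than $\alpha n$ nodes exceed this value, and Lemma 4 applies.

We may assume that $\eta$ is below a small constant, since $K_s=\mathcal O(b^h)$ always holds. Let $g_t$ be the probability that the random walk from $A$ first stumbles at time $t$. The average in question is $\sum_{t\le h+1}db^{t-1}g_t$. The times $t\le h-s$ contribute $\mathcal O(\eta b^h)$, so it suffices to prove $g_t=\mathcal O(\eta)$ for $t>h-s$.

For an integer $\ell$ chosen below and $j>\ell+2s$, let $F_j$ be the event that the walk stumbles at time $j$ but at none of the times $j-\ell,\dots,j-1$. Then $g_t\le\mathbb P(F_t)$, and $F_t,\dots,F_{t+\ell}$ are pairwise disjoint. The event $F_j$ depends only on $e_{j-\ell-2s},\dots,e_j$, and in the same way for every $j$. Hence there is a function $\chi$ from darts to $[0,1]$ with
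$$\mathbb P(F_j)=\langle\mu_{j-\ell-2s},\chi\rangle.\tag{6}$$

If $\eta=1/(\alpha h)$, take $\ell=\lfloor h/2\rfloor$. Here $h\ge1/\eta$ is large and $s=\mathcal O(\log h)$, so $t>\ell+2s$. For the walk from $V(G)$, every $\mu_j$ is uniform, so the disjoint events above have equal probability, at most $1/\ell$. Conditioning on a start in $A$ multiplies this by at most $1/\alpha$. Thus $g_t=\mathcal O(\eta)$.

Otherwise, take $\ell=2\lceil1/\eta\rceil$. Every $j\ge t-\ell-2s$ satisfies
$$\log(\alpha b^j)\ge\eta^{-8}-\mathcal O(1/\eta)\ge\eta^{-8}/2,$$
and in particular $j\ge1$. Lemma 5 gives $\|\mu_j-\mu_{j+2}\|_1=\mathcal O(\eta^2)$. By (6), $\mathbb P(F_{t+2i})\ge\mathbb P(F_t)-\mathcal O(\eta)$ for $0\le i\le\ell/2$. These probabilities sum to at most one, so again $g_t=\mathcal O(\eta)$. $\square$

### C. The Number of All Labels

To bound $\Gamma$ from below, we need to extract information on single nodes from the label of an unordered set. We use an additive form of color refinement. Let $\mathbb A_0=\{0\}$, and let $\mathbb A_{i+1}$ be the free abelian group with basis $\{[y]\mid y\in\mathbb A_i\}$. Define
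$$\tau_0(v)=0,\qquad\tau_{i+1}(v)=\sum_{u\in N(v)}[\tau_i(u)-\tau_i(v)].$$
We view $\tau_h(v)$ both as a vector and as a multiset of at most $d$ *elements* of $\mathbb A_{h-1}$.

**Lemma 6.** *(a) The value $\tau_h(v)$ determines the universal cover rooted at $v$ and truncated at depth $h$. (b) If $X$ is scattered, then $l^h(X)$ determines $\tau_h(X):=\sum_{v\in X}\tau_h(v)$.*

*Proof.* (a) Define homomorphisms $\pi_i\colon\mathbb A_{i+1}\to\mathbb A_i$ by $\pi_0=0$ and $\pi_i([y])=[\pi_{i-1}(y)]$. By induction, $\pi_i(\tau_{i+1}(v))=\tau_i(v)$. So $\tau_{i+1}(v)$ determines $\tau_i(v)$, and then also $\{\!\{\tau_i(u)\mid u\in N(v)\}\!\}$. Hence $\tau_h(v)$ determines the color of $v$ after $h$ rounds of color refinement from the uniform coloring. Two such colors agree exactly if the truncated universal covers are isomorphic [17, Lemma 2.6].

(b) We show by induction that $l^i(X)$ determines $\tau_i(X)$ if the distances within $X$ are at least $i+2$. This is trivial for $i=0$. For $i\ge1$, the local neighbors of $X$ that induce no edge are exactly the sets $Y=(X\setminus\{v\})\cup\{u\}$ with $v\in X$ and $u\in N(v)$. They can be recognized from their labels, and their distances are at least $i+1$. So $l^i(X)$ determines $\sum_Y[\tau_{i-1}(Y)-\tau_{i-1}(X)]=\tau_i(X)$. $\square$

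Let $\mathcal T_h$ be the set of isomorphism types of rooted trees of height at most $h$ in which every node has at most $b$ children. Then $|\mathcal T_1|=b+1$ and $|\mathcal T_{i+1}|\ge|\mathcal T_i|^b/b!\ge b(|\mathcal T_i|/b)^b$. Therefore
$$|\mathcal T_h|\ge b(1+1/b)^{b^{h-1}}=\exp(\Omega(b^h)).\tag{7}$$

**Proposition 2.** *We have $\log\Gamma=\Omega(kb^h)$. If $k\le2^h$, then $\log\Gamma=\Theta(kb^h)$.*

*Proof.* Take the roots of a disjoint union of $k$ trees from $\mathcal T_h$. By Lemma 6(b), their label determines a multiset of at most $kd$ elements. It can be distributed among the roots in at most $k^{kd}$ ways. By Lemma 6(a), $\Gamma k^{kd}\ge|\mathcal T_h|^k$.

Also $\Gamma\ge k^{\Omega(k)}$, since $l^h$ determines $l^0$. Indeed, there are $\lfloor k/3\rfloor!$ ways to add to a $k$-node path a perfect matching between its first and last $\lfloor k/3\rfloor$ nodes. Each resulting graph has at most $k3^k$ directed Hamiltonian paths, so $\Gamma\ge\max\{2,\lfloor k/3\rfloor!/(k3^k)\}$. Together, these bounds give $\Gamma^{\mathcal O(1)}\ge|\mathcal T_h|^k$, and (7) proves the first statement.

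For the upper bound, use Lemma 3. By Lemma 4, the $k$ node signatures have $\exp(\mathcal O(kb^h))$ possible values. The links are determined by the subgraph, with ports, induced by the $n_1=\mathcal O(kb^{h/2})$ nodes within distance $(h+1)/2$ of the $k$-set. It has $\exp(\mathcal O(n_1\log n_1))$ possible forms, and $n_1\log n_1=\mathcal O(kb^h)$ for $k\le2^h$. $\square$

## IV. APPROXIMATION ALGORITHMS FOR BOUNDED-DEGREE GRAPHS

Throughout this section, let
$$\alpha=\frac{\varepsilon}{32k},\qquad\theta=\theta(\alpha),\qquad T=\Gamma^{C\theta/k},$$
where $C\ge2$ is a sufficiently large constant depending only on $d$. By Propositions 1 and 2, all but at most $\alpha n$ nodes have one of at most $T$ signatures. We call these signatures *typical*.

### A. Sampling $k$-sets

The estimator of [1] draws $M$ independent uniform $k$-sets and returns the empirical distribution $\widetilde\phi(G)$ of their labels. It only has to learn the frequencies of the typical labels, which gives our main result.

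**Theorem 1.** *Let $G$ be a graph of maximum degree at most $d$, and let*
$$M\ge\frac{64\big(\Gamma^{\min\{1,C\theta\}}+2\log(2/\delta)\big)}{\varepsilon^2}.\tag{8}$$
*Then, with probability at least $1-\delta$,*
$$\big\|\widehat\phi(G)-\widetilde\phi(G)\big\|_1\le\varepsilon.\tag{9}$$
*The running time is $M(kd)^{\mathcal O(h)}$, independently of the size of $G$.*

*Proof.* By Lemma 1 with $\xi=\varepsilon/8$, it suffices to show that $\widehat\phi(G)$ has all but at most $\varepsilon/8$ of its mass on at most $\min\{\Gamma,T^k\}$ labels.

Let $n\ge n_0$, and use the coupling after (2). Except with probability at most $\varepsilon/32+k\alpha=\varepsilon/16$, the $k$-set is scattered and all its nodes have typical signatures. By Lemma 3, such sets have at most $T^k$ labels.

Let $n<n_0$. If $\alpha b^h\le1$, then $\theta\ge1/2$ by (5), so $T^k\ge\Gamma$. Otherwise, $k\le1/\alpha<b^h$ gives $\log n_0=\mathcal O(h)$, whereas $\log T=\Omega(Cb^h/h)$. For large $C$, we get $n\le T$, so $G$ has at most $T^k$ different $k$-sets. $\square$

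For fixed $k$, $\varepsilon$, and $\delta$, Equation (5) gives $\theta=\mathcal O(\log h/h)$. The smallest sample size allowed by (8) and the resulting running time are then both $\Gamma^{\mathcal O(\log h/h)}$.

### B. Sampling Nodes

The label of a scattered set is determined by $k$ separate neighborhoods. So we can explore a small pool of neighborhoods once and then recombine them without accessing the graph again. Algorithm 1 does this.

---

**Algorithm 1** Approximation of the $k$-LWL by Recombining Neighborhoods

**Require:** Query access to $G$, and parameters $d$, $k$, $h$, $\varepsilon$, $\delta$.
**Ensure:** A vector $\widetilde\phi(G)$ satisfying (9) with probability at least $1-\delta$.

1. Let $M$ be the least integer satisfying (8), and let $m=\lceil(T+2\log(2/\delta))/\alpha^2\rceil$.
2. **if** $n<n_0$ **then** read all of $G$ and **return** the estimate of Theorem 1.
3. Draw $m$ independent uniform nodes, and store the rooted ball of radius $h+1$ around each.
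4. **for** $i=1,\dots,M$ **do** choose $k$ stored balls independently and uniformly, and compute the label $\sigma_i$ of the set of roots in a disjoint union of copies of them.
5. **return** the empirical distribution of $\sigma_1,\dots,\sigma_M$.

---

**Theorem 2.** *The output of Algorithm 1 satisfies (9) with probability at least $1-\delta$. The algorithm makes at most $md^{h+3}$ queries, where*
$$m=\mathcal O\big(k^2\varepsilon^{-2}(\Gamma^{C\theta/k}+\log(1/\delta))\big),$$
*and runs in time $(m+M)(kd)^{\mathcal O(h)}$.*

*Proof.* If $n<n_0$, then $dn\le d^{h+3}/\alpha^2\le md^{h+3}$, and Theorem 1 applies. Otherwise each ball costs at most $d^{h+3}$ queries, and only the error remains to be bounded.

A root has the same signature in its ball as in $G$. Let $p$ be the distribution of the signature of a uniform node, and let $\tilde p$ be its empirical version from line 3. For a distribution $q$ on node signatures, let $\Phi(q)$ be the distribution of the label determined by $k$ independent signatures from $q$ and no links. This is well defined by Lemma 3, and line 4 samples from $\Phi(\tilde p)$.

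The coupling after (2) gives $\|\widehat\phi(G)-\Phi(p)\|_1\le\varepsilon/16$. By Lemma 1, $\|p-\tilde p\|_1\le4\alpha$ with probability at least $1-\delta/2$. In that case,
$$\|\Phi(p)-\Phi(\tilde p)\|_1\le k\|p-\tilde p\|_1\le\varepsilon/8.$$
Moreover, $\tilde p$ then has mass at most $3\alpha$ outside the typical signatures. So $\Phi(\tilde p)$ has all but at most $3k\alpha\le\varepsilon/8$ of its mass on at most $\min\{\Gamma,T^k\}$ labels. By Lemma 1, the output is within $\varepsilon/2$ of $\Phi(\tilde p)$ with probability at least $1-\delta/2$. The three errors sum to less than $\varepsilon$. $\square$

The saving in $k$ extends to graphs with node labels from a fixed alphabet. Add to each signature the node label at the end of every walk of length at most $h$. This costs $\mathcal O(b^h)$ bits and preserves Lemma 3, while $\Gamma$ can only grow. Hence Theorem 2 holds for such graphs with $\theta=1$ and with $C$ also depending on the alphabet.

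## V. LOWER BOUNDS

We reduce from a problem that does not involve $k$. Let $\psi(G)=\frac1n\sum_v\tau_h(v)$, and note that $\|\psi(G)\|_1\le d$.

**Lemma 7.** *If $n\ge n_0$, then a vector within $\ell_1$-distance $\varepsilon$ of $\widehat\phi(G)$ yields, without further queries, a vector within $\ell_1$-distance $2d\varepsilon$ of $\psi(G)$.*

*Proof.* Send the unit vector of a label to $\tau_h(X)/k$ if it is the label of a scattered set $X$, and to zero otherwise. By Lemma 6(b), this defines a linear map of $\ell_1$-norm at most $d$. By the coupling after (2), the image of $\widehat\phi(G)$ is within $2d\varepsilon/32$ of $\psi(G)$. $\square$

For constant $\varepsilon$, a hard instance must have unpredictable neighborhoods at a constant fraction of its nodes. We obtain one by deleting edges at rate $1/h$.

**Lemma 8.** *Let $H$ be $d$-regular with girth greater than $2h+1$. Delete each edge independently with probability $1/h$, and let $B$ be the resulting ball of radius $h$ around a fixed node. There is a constant $c_1>0$ such that, for large $h$, any set of at most $\exp(c_1b^h/h)$ isomorphism types contains the rooted tree $B$ with probability at most $1/20$.*

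*Proof.* The tree $B$ is a branching process with offspring distribution $\mathrm{Bin}(b,1-1/h)$, except that the root has $d$ in place of $b$. For $i\le h$, generation $i$ of such a process has mean at least $b^i/4$, and its variance is $\mathcal O(1/h)$ times its squared mean. By Chebyshev's inequality, it has at least $b^i/8$ nodes with probability $1-\mathcal O(1/h)$.

Let $j=\lceil\log_bh\rceil+a$ for an integer constant $a$, and consider the subtree below a node at depth $h-j$. If its generation $j-1$ has a given size of at least $b^{j-1}/8$, then the size of generation $j$ is binomial with variance at least $b^a/16$. So the subtree has any given isomorphism type with probability at most $\gamma=\mathcal O(b^{-a/2}+1/h)$.

Condition on $B$ up to depth $h-j$. With probability $1-\mathcal O(1/h)$, at least $b^{h-j}/8$ nodes lie at this depth, and their subtrees are independent. For a fixed target tree, there are at most $\exp(C_1b^{h-j})$ isomorphisms between the parts up to depth $h-j$, where $C_1$ does not depend on $a$. Each extends to the whole tree with probability at most $\gamma^{b^{h-j}/8}$.

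Choose $a$ so that $\gamma\le\exp(-8(C_1+1))$ for large $h$. Then each target has conditional probability at most $\exp(-b^{h-j})$. Since $b^{h-j}=\Omega(b^h/h)$, a union bound finishes the proof. $\square$

**Theorem 3.** *There are constants $c,\varepsilon_0,h_0>0$, depending only on $d$, such that for all $k\ge2$, $h\ge h_0$, and $\varepsilon\le\varepsilon_0$,*
$$Q\ge\varepsilon^{-2}\exp\Big(c\cdot\max\big\{b^h/h,\ \min\{b^h,1/\varepsilon\}\big\}\Big).$$

*Proof.* *Step 1: The term $\min\{b^h,1/\varepsilon\}$.* Let $\nu=2b^h$, and first assume $3d\nu\varepsilon\le c_0$. Pad every tree in $\mathcal T_h$ with isolated nodes to exactly $\nu$ nodes. Let $Y$ be the set of elements that occur in $\tau_h$ of some root. By Lemma 6(a), $(|Y|+1)^d\ge|\mathcal T_h|$. For each $y\in Y$, choose a padded tree $F_y$ at whose root $y$ occurs.

Draw an arc from $y$ to $y'\ne y$ if $y'$ occurs at some node of $F_y$. All out-degrees are at most $d\nu$, so there is an independent set $I\subseteq Y$ with $|I|\ge|Y|/(2d\nu+1)$. By (7), $|I|=\exp(\Omega(b^h))$ for large $h$.

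Let $p$ be an unknown distribution on $I$. Let $G$ be a disjoint union of blocks $F_y$, with each $y$ drawn independently from $p$. Take so many blocks that $n\ge n_0$ and that, with probability $0.99$, their empirical distribution $q$ satisfies $\|q-p\|_1\le d\nu\varepsilon$. Since $I$ is independent,
$$\psi(G)_y=q_y\kappa_y/\nu\quad\text{for }y\in I,$$
where $\kappa_y\ge1$ is the known number of occurrences of $y$ in $F_y$. By Lemma 7, an algorithm for $\widehat\phi(G)$ therefore learns $p$ up to error $3d\nu\varepsilon$ with probability at least $2/3$. It can be simulated with $Q$ samples from $p$ by drawing each block when it is first queried. Lemma 2 gives
$$Q\ge\frac{c_0|I|}{(3d\nu\varepsilon)^2}=\varepsilon^{-2}\exp(\Omega(b^h)).$$

Since $l^h$ determines $l^{h'}$ for $h'\le h$, the quantity $Q$ is non-decreasing in $h$. For general $\varepsilon\le\varepsilon_0$, apply the above to the largest $h'\le h$ with $6db^{h'}\varepsilon\le c_0$. It satisfies $b^{h'}=\Omega(\min\{b^h,1/\varepsilon\})$, and it is large if $h_0$ is large and $\varepsilon_0$ is small.

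*Step 2: The term $b^h/h$.* By Step 1, we may assume $\varepsilon\ge b^{-h}$. Then $\varepsilon^{-2}=\exp(\mathcal O(h))$, so it suffices to prove $Q\ge\exp(\Omega(b^h/h))$.

There is a $d$-regular graph $H$ of girth greater than $2h+1$ whose number of nodes, now denoted by $\nu$, is $\exp(\mathcal O(h))$ [18]. Choose $N=\exp(\Omega(b^h/h))$ such that $(4dN\nu+1)^d\le\exp(c_1b^h/h)$. Let $F_1,\dots,F_N$ be independent random subgraphs of $H$ as in Lemma 8. Let $G$ consist of equally many copies of each, with $n\ge n_0$.

Suppose that $Q\le N/20$. Whenever the algorithm queries a copy of $F_i$, we reveal all of $F_i$. Let $\widetilde\psi$ be the estimate from Lemma 7. We may assume $\|\widetilde\psi\|_1\le2d$, since any other output is incorrect. So the set $Z$ of coordinates with $\widetilde\psi_y\ge1/(2N\nu)$ has size at most $4dN\nu$.

Call a node $v$ *covered* if all elements of $\tau_h(v)$ lie in $Z$. This allows at most $(|Z|+1)^d$ values of $\tau_h(v)$. Conditioned on everything revealed, the other $F_i$ keep their original distribution. By Lemmas 6(a) and 8, each of their nodes is covered with probability at most $1/20$. The expected fraction of covered nodes is thus at most $1/10$.

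With probability at least $4/5$, at most half of the nodes are covered, and then $\psi(G)$ has mass at least $1/2$ outside $Z$. Every non-zero coordinate of $\psi(G)$ is at least $1/(N\nu)$, so $\|\psi(G)-\widetilde\psi\|_1\ge1/4$. For $\varepsilon<1/(8d)$, this contradicts Lemma 7 and the success probability of $3/4$. $\square$

Combining the upper and lower bounds gives the following picture.

**Corollary 1.** *Let $h\to\infty$ and $\varepsilon=\varepsilon(h)\le\varepsilon_0$.*

1. *For fixed $k$ and $\varepsilon$, we have $\Gamma^{\Omega(1/h)}\le Q\le\Gamma^{\mathcal O(\log h/h)}$, with constants depending on $d$, $k$, and $\varepsilon$.*
2. *For fixed $k$, we have $Q=\varepsilon^{-2}\Gamma^{o(1)}$ if and only if $\varepsilon\log\Gamma\to\infty$.*
3. *For $k\le2^h$ and $\varepsilon\le b^{-h}$, we have $Q=\varepsilon^{-2}\Gamma^{\Theta(1/k)}$.*

*Proof.* In all cases, $\log\Gamma=\Theta(kb^h)$ by Proposition 2, and $k^2d^{h+3}=\exp(\mathcal O(h))$. So Theorem 2 gives $\log(\varepsilon^2Q)=\mathcal O(\theta b^h)$. Statements 1 and 3 now follow from (5) and Theorem 3.

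For Statement 2, if $\varepsilon b^h\to\infty$, then $\theta\to0$ by (5). Otherwise $\varepsilon b^h$ is bounded along a subsequence. On it, Theorem 3 bounds $\log(\varepsilon^2Q)$ from below by a fixed positive multiple of $\log\Gamma$. $\square$

## VI. CONCLUSION AND FUTURE WORK

We reduced the sample size for approximating the $k$-LWL feature vector, at fixed $k$ and $\varepsilon$, from polynomial to subpolynomial in the number of labels. Recombining neighborhoods divides the exponent in the number of queries by $k$, and our lower bounds identify the accuracy at which the subpolynomial behavior ends. In short:

> *In every bounded-degree graph, almost all $k$-sets share a very small part of the possible labels. For fixed $k$, the feature vector can be approximated with $\varepsilon^{-2}\Gamma^{o(1)}$ queries exactly when $\varepsilon$ is much larger than $1/\log\Gamma$.*

Two questions remain open. For fixed $\varepsilon$, our exponents differ by a factor of $\log h$. This factor comes from encoding the positions and ports of critical walks, and an encoding that exploits symmetries might avoid it. For very small $\varepsilon$, it would be interesting to know whether the exponent $\Theta(1/k)$ is in fact $(1+o(1))/k$.
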